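\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ave}{Ave}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}

\title{\bf Which side of a directed mixed membership network needs degree correction?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The directed degree corrected mixed membership (DiDCMM) model gives degree parameters to row nodes and none to column nodes. To fit it, one must choose between the adjacency matrix and its transpose, and must trust that the remaining side needs no correction. We determine when these two matters can be settled from one network with unknown memberships, and find that the first is strictly easier. With $n$ nodes, $K$ communities and a fixed amount of heterogeneity, the side can be chosen once the average degree passes $n^{-1/(2K)}$, while the fit can be checked only once it passes $n^{-1/(4K-2)}$. Both exponents are exact. More generally, we find the order of the minimax boundary for checking the fit at every density and aspect ratio, and for choosing the side at every density of a square network. The second boundary involves the product of the heterogeneities on the two sides. The procedures use counts of alternating paths and products of minors, and do not estimate memberships.
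\end{abstract}

\section{Introduction}

Block models have been extended to allow mixed memberships \cite{MMSB}, individual degree parameters \cite{KN}, and both together \cite{JKL}. For directed networks without mixing, \cite{RQY} gives degree parameters to senders and to receivers. The DiDCMM model of Qing \cite{Qing} allows mixing on both sides but corrects the degrees of the row nodes only. Its left singular vectors therefore form a cone and its right singular vectors a simplex, and the DiMSC algorithm of \cite{Qing} treats the two sides by different methods. When the heterogeneity is on the column side, \cite{Qing} advises transposing the input. However, memberships alone can make the degrees unequal on both sides, so unequal degrees do not tell us whether to transpose. Can the data tell us? Can they also tell us that a one-sided correction is enough?

The closest earlier work concerns undirected networks. \cite{Yan} studies a likelihood ratio for degree correction in block models. \cite{MMS,MS} find sharp thresholds for detecting a set of nodes with raised degrees, with one community or with two symmetric communities and given edge probabilities. \cite{JKTW} constructs goodness-of-fit statistics for mixed membership models with and without degree correction. These statistics are computed after fitting the memberships, and their theory needs growing degrees. At bounded degree, \cite{ALS} learns the part of a graphon whose eigenvalues satisfy a Kesten--Stigum condition. We know of no earlier treatment of the choice of side.

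Our contributions are the following.
\begin{itemize}
\item[(i)] We find the minimax boundary for choosing the side. For average degree $d\le1$ and heterogeneities $\eps_r,\eps_c$ under the two hypotheses, it is governed by
\[
\eps_r^2\eps_c^2\,nd^{2K}+\max(\eps_r,\eps_c)^4\,nd^{4K-2}.
\]
The first term comes from an inequality that ties the two sides together (Lemma \ref{product}).
\item[(ii)] We find the minimax boundary for testing DiDCMM against heterogeneity on the column side, for arbitrary numbers of row and column nodes and arbitrary density. Neither result has a logarithmic gap or needs a Kesten--Stigum condition.
\end{itemize}

Several of our tools have precedents. Estimation from tree counts goes back to \cite{BCL}, and \cite{KV} estimates a regression residual by a combination of path-like statistics. We use the orthogonal decomposition of subgraph counts \cite{Janson} and the second moment method \cite{IS}. Lemma \ref{product} is a quantitative version of a degree count familiar in linear systems theory \cite{Kailath}. Our lower bound is suggested by the connection between tree counts and colour refinement \cite{Dvorak}. We prove all the statements we need from these sources.

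Section \ref{sec2} sets up the two problems. Section \ref{sec3} solves them for the population matrix and then gives the algorithms. Section \ref{sec4} states the main results, Section \ref{sec5} discusses them, and the appendices contain the proofs.

\textbf{\textit{Notations.}} A prime denotes a transpose, $\one$ a vector of ones, and $e_k$ a coordinate vector. For vectors indexed by row nodes or by column nodes, $\langle f,g\rangle$ is the \emph{average} of $f(i)g(i)$, and $\|f\|^2=\langle f,f\rangle$. For other vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm and $\sigma_K(\cdot)$ the $K$-th singular value. Positive constants $c,C$ depend only on $K$ and on the number $\kappa$ below.

\section{The model and the two problems}\label{sec2}

There are $m$ row nodes and $n$ column nodes, and $K\ge2$ is fixed. The entries of $A\in\{0,1\}^{m\times n}$ are independent, with mean
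\begin{equation}\label{model}
\Omega=\Theta_r\Pi_rP\Pi_c'\Theta_c .
\end{equation}
Here $\Theta_r,\Theta_c$ are positive diagonal matrices, and $P$ is a nonnegative invertible $K\times K$ matrix. The rows of $\Pi_r,\Pi_c$ are probability vectors. On each side every community has a pure node, that is, a node with weight one on it. DiDCMM, with conditions (I1) and (I2) of \cite{Qing}, is the case where $\Theta_c=I$ and $P$ has unit diagonal.

\begin{defin}
For $\rho,\kappa\in(0,1]$, let $\mathcal M(\rho,\kappa)$ consist of the matrices \eqref{model} with all entries at most $\rho$ and $\sigma_K(\Omega)\ge\kappa\rho\sqrt{mn}$.
\end{defin}

We fix $\kappa$, let $\rho$ vary freely with $m,n$, and treat $K,\kappa,\rho$ as known. Write
\[
W=\Omega/\rho=\sum_{k=1}^K\sigma_ku_kv_k'=U\Sigma V',\qquad 1\ge\sigma_1\ge\dots\ge\sigma_K\ge\kappa,
\]
with $(u_k)$ and $(v_k)$ orthonormal for $\langle\cdot,\cdot\rangle$. Put $p_k=\langle u_k,\one\rangle$ and $q_k=\langle v_k,\one\rangle$. The degree parameters in \eqref{model} are not identifiable, but the following \emph{heterogeneities} are:
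\begin{equation}\label{tau}
\tau_r=(1-|p|^2)^{1/2},\qquad \tau_c=(1-|q|^2)^{1/2}.
\end{equation}
Since $V$ and $\Theta_c\Pi_c$ have the same column space, $\tau_c=\min_{w\in\R^K}\|\one-\Theta_c\Pi_cw\|$. It measures the variation in the column degree parameters that rescaling the communities cannot remove. For example, if all column nodes are pure, $\tau_c^2$ is the average over nodes of $\mathrm{cv}^2/(1+\mathrm{cv}^2)$, where $\mathrm{cv}$ is the coefficient of variation of the degree parameters in the node's community.

\begin{prop}\label{flat}
A matrix \eqref{model} has a DiDCMM representation if and only if $\tau_c=0$. Its transpose has one if and only if $\tau_r=0$.
\end{prop}

Our two questions are thus the following testing problems within $\mathcal M(\rho,\kappa)$:
\begin{align*}
\text{(Fit)}\qquad&\tau_c=0&&\text{against}\qquad\tau_c\ge\eps;\\
\text{(Side)}\qquad&\tau_c=0,\ \tau_r\ge\eps_r&&\text{against}\qquad\tau_r=0,\ \tau_c\ge\eps_c.
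\end{align*}
The \emph{risk} of a test is the sum of its two worst-case error probabilities.

To state the boundaries, set $\lambda=\rho^2mn$, $D_0=1$, $D_1=\rho m$ and $D_{t+2}=\lambda D_t$. Up to constants, $D_t$ is the expected number of paths with $t$ edges from a typical column node. All paths are taken in the bipartite graph of $A$, so in a directed network their edges alternate in direction. Define
\[
\N_T=\min_{1\le t\le T}nD_t^2=\min\{m\lambda,\ n\lambda^2,\ m\lambda^3,\ n\lambda^4,\dots\}\qquad(T\text{ terms}).
\]
When $m=n$ we write $d=\rho n$, and then $\N_T=n\min(d^2,d^{2T})$. We abbreviate $\N=\N_{2K-1}$ and $\nu=\min(m,n)$, and assume throughout that $\nu$ exceeds a sufficiently large constant.

\section{Algorithms}\label{sec3}

Let $\Gamma$ be a bipartite graph on row and column symbols. A \emph{placement} $\phi$ sends row symbols to row nodes and column symbols to column nodes. Let $h(\Gamma)$ be the average of $\prod_{ij\in\Gamma}W(\phi(i),\phi(j))$ over all placements. Let $\hat h(\Gamma)$ be the average of the same product, with $A/\rho$ in place of $W$, over injective placements.

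\subsection{The ideal case}

Put $S=W'W/(mn)$, $g_0=\one\in\R^n$, $g_1=W'\one/m$ and $g_{t+2}=Sg_t$. Let $\Gamma_{st}$ be the path formed by a column root and two arms with $s$ and $t$ edges. Then $G(s,t):=\langle g_s,g_t\rangle=h(\Gamma_{st})$. We regard $G$ as a matrix indexed by $0\le s,t\le2K-1$, and set
\[
\mathcal A=\Big\{(\alpha_0,\dots,\alpha_{2K-1}):\ \alpha_0=1,\ \sum_t|\alpha_t|\le(1+\kappa^{-2})^K\Big\}.
\]

\begin{lem}[Ideal fit]\label{ideal}
For $\Omega\in\mathcal M(\rho,\kappa)$, we have $\tau_c^2=\min_{\alpha\in\mathcal A}\alpha'G\alpha$.
\end{lem}

So paths with at most $4K-2$ edges determine $\tau_c$. Much shorter paths determine the side. For $\vartheta=(\sigma,p,q)$ with $\sigma\in[\kappa,1]^K$ and $|p|,|q|\le1$, define $\tau_r,\tau_c$ by \eqref{tau}, and put
\[
M_t(\vartheta)=\frac12\sum_{k=1}^K\sum_\pm(\pm\sigma_k)^t\binom{p_k}{\pm q_k}\binom{p_k}{\pm q_k}',\qquad t\ge1 .
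\]
Suppose $\vartheta$ comes from $W$. For even $t$, the matrix $M_t$ is diagonal, and its diagonal entries are $h(\Gamma)$ for the $t$-edge paths with two row ends and with two column ends. For odd $t$, its diagonal is zero and both other entries are $h(\Gamma)$ for the $t$-edge path.

\begin{lem}[Product inequality]\label{product}
For any two such parameters $\vartheta,\tilde\vartheta$, with $\Delta_t=M_t(\vartheta)-M_t(\tilde\vartheta)$,
\[
|\tau_r^2-\tilde\tau_r^2|\,|\tau_c^2-\tilde\tau_c^2|\le2\Big(\frac2\kappa\Big)^{4K}\sum_{s,t\ge1,\ s+t\le4K}\|\Delta_s\|\,\|\Delta_t\|.
\]
\end{lem}

In particular, two models that agree on all paths with at most $2K$ edges have the same $\tau_r$ or the same $\tau_c$. They cannot belong to opposite hypotheses in (Side).

\subsection{The real case}

Define $\hat G$ and $\hat M_t$ by replacing $h$ with $\hat h$, and let
\[
\hat\tau_c=\min_{\alpha\in\mathcal A}\max(0,\alpha'\hat G\alpha)^{1/2}.
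\]
The entries of $\hat G$ have bias $O(1/\nu)$, which is too large in dense networks. There we use a statistic whose mean is exactly zero under DiDCMM. Take tuples $I_1,\dots,I_4$ of $K$ rows each, tuples $J_1,J_2,J_3$ of $K$ columns each, and a tuple $J_0$ of $K+1$ columns. Write $[I,J]$ for the determinant of $A(I,J)/\rho$, with a first row of ones added when $J=J_0$. Averaging over all choices with no repeated row or column, put
\[
Z=\Ave\ [I_1,J_0][I_1,J_1][I_2,J_1][I_2,J_2][I_3,J_2][I_3,J_3][I_4,J_3][I_4,J_0].
\]

\begin{alg}[Checking the fit]\label{algfit}
Input: $A,K,\kappa,\rho,\eps$.
\begin{enumerate}
\item If $\N\le\nu^2$, reject $\tau_c=0$ when $\hat\tau_c\ge\eps/2$.
\item If $\N>\nu^2$, reject $\tau_c=0$ when $Z\ge\kappa^{8K}\eps^2/2$.
\end{enumerate}
\end{alg}

\begin{alg}[Choosing the side, $m=n$]\label{algside}
Input: $A,K,\kappa,\rho,\eps_r,\eps_c$.
\begin{enumerate}
\item If $\eps_r^2\eps_c^2\N_K\le\max(\eps_r,\eps_c)^4\N$, decide by Algorithm \ref{algfit}. Apply it to $(A,\eps_c)$ if $\eps_c\ge\eps_r$, and to $(A',\eps_r)$ otherwise.
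\item In the remaining case, minimize
\[
\delta(\vartheta)=\max_{1\le t\le4K}\sqrt{nd^t}\,\|\hat M_t-M_t(\vartheta)\|
\]
over all $\vartheta$ whose $(\tau_r,\tau_c)$ satisfies one of the hypotheses in (Side). Report the hypothesis satisfied by a minimizer.
\end{enumerate}
\end{alg}

For fixed $K$, each statistic has polynomially many terms and each minimization has bounded dimension.

\section{Consistency and optimality results}\label{sec4}

\begin{lem}\label{pathlem}
For $\Omega\in\mathcal M(\rho,\kappa)$, we have $\E(\hat\tau_c-\tau_c)^2\le C(\N^{-1/2}+\nu^{-1})$.
\end{lem}

\begin{lem}\label{detlem}
For $\Omega\in\mathcal M(\rho,\kappa)$, we have $\E Z\ge\kappa^{8K}\tau_c^2$, and $\E Z=0$ if $\tau_c=0$. If $\N>\nu^2$, then $\operatorname{Var}Z\le C(\N^{-1}+\tau_c^2\N^{-1/2})$.
\end{lem}

In the next two theorems, $\kappa_0$ and $\eps_0$ are positive constants depending only on $K$, and limits are along arbitrary sequences with $m,n\to\infty$.

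\begin{thm}[Fit]\label{fit}
\leavevmode
\begin{enumerate}
\item[(a)] Algorithm \ref{algfit} has risk at most $C(\eps^4\N_{2K-1})^{-1/2}$.
\item[(b)] If $\kappa\le\kappa_0$, $\eps\le\eps_0$ and $\eps^4\N_{2K-1}\to0$, the minimax risk of (Fit) tends to one.
\end{enumerate}
\end{thm}

\begin{thm}[Side]\label{side}
Let $m=n$, and put
\[
\mathcal Q=\eps_r^2\eps_c^2\,\N_K+\max(\eps_r,\eps_c)^4\,\N_{2K-1}.
\]
\begin{enumerate}
\item[(a)] Algorithm \ref{algside} has risk at most $C\mathcal Q^{-1/2}$.
\item[(b)] If $\kappa\le\kappa_0$, $\max(\eps_r,\eps_c)\le\eps_0$ and $\mathcal Q\to0$, the minimax risk of (Side) tends to one.
\end{enumerate}
\end{thm}

Holding the heterogeneities fixed gives the thresholds announced in the abstract.

\begin{cor}\label{cor}
Let $m=n$ and $\kappa\le\kappa_0$, and fix $\eps,\eps_r,\eps_c\in(0,\eps_0]$. The minimax risk of (Side) tends to zero if $d\gg n^{-1/(2K)}$, and to one if $d\ll n^{-1/(2K)}$. The same holds for (Fit) with $n^{-1/(4K-2)}$ in place of $n^{-1/(2K)}$.
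\end{cor}

For $K=3$ the thresholds are $n^{-1/6}$ and $n^{-1/10}$. When $d$ is bounded below, both boundaries reduce to the usual chi-square order $n^{-1/4}d^{-1/2}$. This includes constant $d<1$, where the network has no giant component.

\begin{rem}\label{regular}
The lower bounds use regular models: each community has at least a fraction $1/(4K)$ of the nodes of its side as pure nodes, and all entries of $\Omega$ have order $\rho$. Theorem \ref{fit}(b) also holds when both hypotheses are restricted to $\tau_r\ge1/5$. So between the thresholds of Corollary \ref{cor}, the side can be chosen if only one side is heterogeneous, but one heterogeneous side cannot be told from two.
\end{rem}

\section{Discussion and conclusion}\label{sec5}

The exponents have a common explanation. In our least favourable models, the $2K$ latent coordinates of the two sides form a chain, and information moves one link along the chain for each edge of the network. Heterogeneity can be hidden at either end of the chain. If the row side is hidden from all trees with fewer than $2t$ edges, the column side is hidden from those with fewer than $4K-2t$. To defeat a test of fit, only the column side must be hidden, and $t=1$ is best. To defeat the choice of side with equal heterogeneities, both must be hidden, and $t=K$ is best. Lemma \ref{product} shows that no other model has a better tradeoff.

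Our boundaries are worst-case statements, sharp up to constants, for known $K$ and fixed $\kappa$. Particular models can be easier. We have not derived limiting null distributions or studied finite-sample performance, and the statistic $Z$ is expensive to evaluate directly. The boundary for (Side) when $m$ and $n$ differ greatly remains open.

\appendix

\section{Proofs for the ideal case}

\subsection{Proof of Proposition \ref{flat}}
Under DiDCMM, the column space of $V$ contains $\Pi_c\one=\one$, so $\tau_c=0$. Conversely, suppose $\one=\Theta_c\Pi_cw$. Evaluating at pure nodes gives $w>0$. Hence $\tilde\Pi_c=\Theta_c\Pi_c\diag(w)$ is a membership matrix with the same pure nodes, and $\Omega=\Theta_r\Pi_r\tilde P\tilde\Pi_c'$ with $\tilde P=P\diag(w)^{-1}$. Since $\det\tilde P\ne0$, we can order the column communities so that $\tilde P$ has positive diagonal. Write $\tilde P=D\bar P$, where $D$ is diagonal and $\bar P$ has unit diagonal. Normalizing the rows of $\Theta_r\Pi_rD$ gives new degree parameters and memberships, again with the same pure nodes. The second claim follows by transposition. \qed

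\subsection{Proof of Lemma \ref{ideal}}
Let $\zeta=\one-Vq$, so that $\|\zeta\|=\tau_c$ and $S\zeta=0$. Write $g_\alpha=\sum_t\alpha_tg_t$. Every $g_t$ with $t\ge1$ is in the column space of $V$. Thus $\alpha'G\alpha=\|g_\alpha\|^2\ge\tau_c^2$ on $\mathcal A$.

By the Perron--Frobenius theorem we may take $u_1,v_1\ge0$. As $W\le1$ entrywise, $\sigma_1\le p_1q_1\le p_1$. So $b=q_1/(\sigma_1p_1)$ lies in $[0,\kappa^{-2}]$. Since $g_1=\sum_k\sigma_kp_kv_k$, the vector $g_0-bg_1$ equals $\zeta$ plus a combination of $v_2,\dots,v_K$. Therefore
\[
\zeta=\prod_{k=2}^K(I-S/\sigma_k^2)\,(g_0-bg_1).
\]
Expanding the product writes $\zeta$ as $g_\alpha$ with $\alpha\in\mathcal A$. \qed

\subsection{Proof of Lemma \ref{product}}
Put $M_0=I_2$. Summing geometric series gives
\[
\sum_{t\ge0}M_tz^t=\diag(\tau_r^2,\tau_c^2)+\frac12\sum_{k,\pm}\frac{1}{1\mp\sigma_kz}\binom{p_k}{\pm q_k}\binom{p_k}{\pm q_k}'.
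\]
Subtracting the same identity for $\tilde\vartheta$, we get
\[
\Phi(z):=\sum_{t\ge1}\Delta_tz^t=R_0+\sum_{l=1}^{4K}\frac{R_l}{1-s_lz},
\]
where $R_0=\diag(\tau_r^2-\tilde\tau_r^2,\tau_c^2-\tilde\tau_c^2)$, each other $R_l$ has rank at most one, and $\kappa\le|s_l|\le1$. The rank condition makes $\det(R_0+\sum_lx_lR_l)$ affine in each $x_l$. Hence $\det\Phi(z)\prod_l(1-s_lz)$ is a polynomial whose coefficient of $z^{4K}$ is $\det R_0\prod_l(-s_l)$. This has absolute value at least $\kappa^{4K}|\det R_0|$.

Now compute that coefficient from the power series. The absolute coefficients of $\prod_l(1-s_lz)$ sum to at most $2^{4K}$. The coefficient of $z^j$ in $\det\Phi$ has absolute value at most $2\sum_{s+t=j}\|\Delta_s\|\|\Delta_t\|$. Comparing the two computations proves the lemma. \qed

\section{Proofs of the upper bounds}

\subsection{Variance of subgraph averages}
Put $\xi=A/\rho-W$. For a set $F$ of edges touching $a$ row symbols and $b$ column symbols, let
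\[
N(F)=m^an^b\rho^{|F|},\qquad \xi^{\phi(F)}=\prod_{ij\in F}\xi(\phi(i),\phi(j)).
\]

\begin{lem}\label{var}
Let $\phi$ range over the injective placements of a bounded set of symbols that includes those of $F$. For nonrandom weights $w$,
\[
\E\big(\Ave_\phi w(\phi)\xi^{\phi(F)}\big)^2\le C\,\Ave_\phi w(\phi)^2/N(F).
\]
\end{lem}
\begin{proof}
By Jensen's inequality we may first average over the symbols not touched by $F$. At least $cm^an^b$ placements remain, and each image $\phi(F)$ arises at most $a!\,b!$ times. Monomials with different images are orthogonal, and each has second moment at most $\rho^{-|F|}$.
\end{proof}

The quantity $N(F)$ is multiplicative over components. If $\N\ge1$ and $1\le s,t\le2K-1$, then
\begin{equation}\label{counts}
N(\Gamma_{st})=nD_sD_t\ge\N,\qquad N(\Gamma_{0t})=nD_t\ge\N^{1/2}.
\end{equation}
Every nonempty path with at most $2K-1$ edges has one of these forms, so it has $N\ge\N^{1/2}\ge1$. If also $\lambda\ge1$, then $D_{t+2}\ge D_t$, and \eqref{counts} holds for all $s,t\ge1$.

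\subsection{Proof of Lemma \ref{pathlem}}
Both $\hat\tau_c$ and $\tau_c$ lie in $[0,1]$, so we may assume $\N\ge1$. Substituting $A/\rho=W+\xi$ gives
\[
\hat G(s,t)=\sum_{F\subseteq\Gamma_{st}}\Ave_\psi w_F(\psi)\xi^{\psi(F)}.
\]
Here $\psi$ places the symbols of $F$ injectively, and $w_F(\psi)$ is the average, over injective extensions of $\psi$, of the product of $W$ on the remaining edges. Replace $w_F(\psi)$ by the average over all extensions. This changes each weight by at most $C/\nu$. Since $N(F)\ge1$, it changes the sum by at most $C/\nu$ in $L^2$. There are now three kinds of terms.

The term $F=\emptyset$ is $\langle g_s,g_t\rangle$.

If $F$ meets both arms, then either one component has the root as an interior vertex, or there are at least two components. In both cases $N(F)\ge\N$ by \eqref{counts}, so the term has second moment at most $C/\N$.

If $F$ is nonempty and lies in the second arm, averaging over the first arm produces the factor $g_s(\text{root})$. The sum of these terms is therefore $L_t(g_s)$, where the random linear functional $L_t(f)$ is defined by putting $f(\text{root})$ in place of that factor. It does not depend on $s$, and $L_0=0$. The root is uniformly distributed, so Jensen's inequality and Lemma \ref{var} give $\E L_t(f)^2\le C\|f\|^2\N^{-1/2}$. The first arm is treated in the same way.

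We have shown that
\[
\hat G(s,t)=\langle g_s,g_t\rangle+L_t(g_s)+L_s(g_t)+R_{st},\qquad \E R_{st}^2\le C(\N^{-1}+\nu^{-2}).
\]
All the vectors $g_\alpha$ lie in the span of $\one,v_1,\dots,v_K$. Expanding in an orthonormal basis of this space, we obtain, simultaneously for all $\alpha\in\mathcal A$,
\[
\big|\alpha'\hat G\alpha-\|g_\alpha\|^2\big|\le X_1\|g_\alpha\|+X_2,
\]
with $X_1,X_2\ge0$, $\E X_1^2\le C\N^{-1/2}$ and $\E X_2\le C(\N^{-1/2}+\nu^{-1})$. The inequality persists when $\alpha'\hat G\alpha$ is replaced by its positive part. For $x,y\ge0$, the bound $|y^2-x^2|\le X_1x+X_2$ implies $|y-x|\le X_1+X_2^{1/2}$, because $x+y\ge\max(x,|y-x|)$. Minimizing over $\alpha$ and using Lemma \ref{ideal} gives $|\hat\tau_c-\tau_c|\le X_1+X_2^{1/2}$. \qed

\subsection{Proof of Lemma \ref{detlem}}
The eight determinants use disjoint sets of entries. With $\zeta=\one-Vq$, their means are
\begin{align*}
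\E[I,J]&=\det\Sigma\,\det U(I,:)\,\det V(J,:)\qquad(|J|=K),\\
\E[I,J_0]&=\det\Sigma\,\det U(I,:)\,\det\big((\zeta,V)(J_0,:)\big).
\end{align*}
The entries of $U$ and $V$ are at most $1/\kappa$ in absolute value, since $\sigma_ku_k=Wv_k/n$ and $\sigma_kv_k=W'u_k/m$. Hence
\begin{equation}\label{special}
(\E[I,J_0])^2\le C\sum_{j\in J_0}\zeta(j)^2 .
\end{equation}
In particular $\E Z=0$ when $\tau_c=0$.

Each tuple occurs in two determinants. So the product of the eight means is $(\det\Sigma)^8$ times one squared determinant for each tuple. By Cauchy--Binet, the average of this expression over \emph{all} placements is
\[
(\det\Sigma)^8(K!)^7(K+1)!\,\tau_c^2\ge2\kappa^{8K}\tau_c^2.
\]
Given the position of any one symbol, a uniform placement fails to be injective with probability at most $C/\nu$. By \eqref{special}, such placements contribute at most $C\tau_c^2/\nu$. Thus $\E Z\ge\kappa^{8K}\tau_c^2$.

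Now suppose $\N>\nu^2$, and recall that $\N\le\min(m\lambda,n\lambda^2)$. If $\nu=m$ then $\lambda>m$, and if $\nu=n$ then $\lambda^2>n$. In either case $\lambda\ge1$ and $\lambda^4\ge\N$.

Expand $Z-\E Z=\sum_{F\ne\emptyset}\Ave_\phi w_F(\phi)\xi^{\phi(F)}$. The set $F$ meets each of the eight blocks in a matching, and $w_F$ is a bounded product of signed minors. Every symbol belongs to two blocks, so the components of $F$ are paths and cycles. A cycle must go around the ring $J_0,I_1,J_1,\dots,J_3,I_4$ without reversing. It therefore has $8k$ edges for some $k\ge1$, and $N=\lambda^{4k}\ge\N$. A path with an interior column has $N\ge\N$ by \eqref{counts}. Any other component contains exactly one row and has $N\ge\N^{1/2}$.

A component with one row cannot meet both of the blocks $(I_1,J_0)$ and $(I_4,J_0)$. So if $F$ meets both blocks, then $N(F)\ge\N$. If $F$ misses one of them, then $\Ave w_F^2\le C\tau_c^2$ by \eqref{special}, and $N(F)\ge\N^{1/2}$. Lemma \ref{var} now gives the variance bound. \qed

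\subsection{Proofs of Theorems \ref{fit}(a) and \ref{side}(a)}
For Theorem \ref{fit}(a) we may assume $\eps^4\N\ge1$. If $\N\le\nu^2$, apply Markov's inequality and Lemma \ref{pathlem}. Otherwise, Chebyshev's inequality and Lemma \ref{detlem} bound each error probability by $C(\eps^{-4}\N^{-1}+\eps^{-2}\N^{-1/2})$.

This also proves Theorem \ref{side}(a) when the first step of Algorithm \ref{algside} is used. When the second step is used, $d<1$ and $\eps_r^2\eps_c^2nd^{2K}\ge\mathcal Q/2$. Every nonempty subset $F$ of a $t$-edge path has $N(F)\ge nd^t$, and $\hat M_t$ has bias $O(1/n)$. By Lemma \ref{var}, the true parameter $\vartheta$ satisfies $\E\delta(\vartheta)^2\le C$. If the algorithm errs, some $\tilde\vartheta$ in the other hypothesis has $\delta(\tilde\vartheta)\le\delta(\vartheta)$. Then $\|\Delta_t\|\le2\delta(\vartheta)(nd^t)^{-1/2}$ for $t\le4K$, and Lemma \ref{product} gives
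\[
\eps_r^2\eps_c^2\le C\,\delta(\vartheta)^2/(nd^{2K}).
\]
By Markov's inequality this has probability at most $C/\mathcal Q$, which suffices. \qed

\section{Proofs of the lower bounds}

Constants in this appendix depend only on $K$.

\subsection{The chain models}
Each column node has a feature vector $y=(f_1,f_3,\dots,f_{2K-1})'$, and each row node has a feature vector $x=(f_2,f_4,\dots,f_{2K})'$. We index coordinates by these odd and even numbers. Choose $s\in\{1,\dots,K-1\}$ and $0\le\gamma\le\gamma_0$, where $\gamma_0\le1/(4K)$ is a small constant. The features $f_s$ and $f_{s+1}$ are always equal to one, and the others lie in $[-1,1]$. Define $\omega$ and a $K\times K$ matrix $B$ by
\[
\omega(x,y)=\frac1{4K}\sum_{1\le k<2K,\ k\ne s}f_kf_{k+1}+\gamma f_1f_{2s+2},\qquad x'By=2f_sf_{s+1}+\omega(x,y).
\]
Then $|\omega|\le1/2$.

Join two features if their product occurs in $\omega$. The \emph{level} of a feature is its distance from $\{f_s,f_{s+1}\}$ in this graph. For $\gamma=0$, the feature $f_{2s+1}$ has level $s$, and $f_{2K}$ has level
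\[
T=2K-1-s>s.
\]
Taking $\gamma>0$ lowers every level greater than $s$ by one, and leaves the others unchanged.

On each side, a fixed half of the nodes (rounded down) is \emph{neutral}: their nonconstant features are zero. The other nodes receive independent uniform labels $\ell\in\{1,\dots,K\}$. Their $K-1$ nonconstant features, listed by increasing level for $\gamma=0$, are the Helmert contrasts
\[
\eta_k(\ell)=\begin{cases}0&\ell<k,\\ 1&\ell=k,\\ -1/(K-k)&\ell>k,\end{cases}\qquad 1\le k\le K-1.
\]
Since $\E[\eta_k\mid\eta_1,\dots,\eta_{k-1}]=0$, the following holds at every node and for every $\gamma$:
\begin{equation}\label{mart}
\text{a nonconstant feature has mean zero given the node's features of lower level.}
\end{equation}

Give each neutral node an independent uniform sign $z$, and put $z=0$ at labelled nodes. For an amplitude $0\le a\le1$, consider the two random matrices
\begin{align*}
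\Omega_c(i,j)&=\tfrac\rho4\big(2+\omega(x_i,y_j)+a\,f_{2K}(i)\,z_j\big),\\
\Omega_r(i,j)&=\tfrac\rho4\big(2+\omega(x_i,y_j)+a\,z_i\,f_{2s+1}(j)\big).
\end{align*}
Their entries lie in $[\rho/8,\rho]$. Let $Q_c(a)$ and $Q_r(a)$ be the resulting laws of $A$, and let $Q_0$ be their common value at $a=0$.

\begin{lem}\label{inclass}
There are positive constants $\gamma_0,a_0,\kappa_0,c_0$ such that, for $a\le a_0$, with probability tending to one both matrices belong to $\mathcal M(\rho,\kappa_0)$ and
\[
\tau_r(\Omega_c)=0,\quad\tau_c(\Omega_c)\ge c_0a,\qquad\tau_c(\Omega_r)=0,\quad\tau_r(\Omega_r)\ge c_0a\gamma .
\]
\end{lem}
\begin{proof}
Write $B=B_0+\gamma e_{2s+2}e_1'$. The matrix $B_0$ is bidiagonal, with nonzero entries on both diagonals. Back substitution shows that, for odd $k$ and even $l$, we have $B_0^{-1}(k,l)\ne0$ exactly when $k<l$. Let $k_0$ and $l_0$ be the odd and even members of $\{s,s+1\}$. For small $\gamma_0$, the inverse $B^{-1}$ is bounded, and
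\begin{align*}
B^{-1}(k_0,2K)&=B_0^{-1}(k_0,2K)+O(\gamma),\\
B^{-1}(2s+1,l_0)&=-\gamma\,B_0^{-1}(2s+1,2s+2)\,B_0^{-1}(1,l_0)+O(\gamma^2).
\end{align*}
These have absolute values at least $c$ and $c\gamma$, respectively.

Put $b=B^{-1}e_{2K}$ and $\tilde y_j=y_j+az_jb$. Then $\Omega_c(i,j)=\rho\,x_i'B\tilde y_j/4$. Let the rows of $H_r$ and $H_c$ be the feature vectors of the $K$ labels on the two sides. These matrices have nonzero orthogonal columns, so they are invertible. The neutral feature vector is the average of the $K$ labelled ones. Hence, for small $a_0$, every $x_i$ and every $\tilde y_j$ is a nonzero nonnegative combination of labelled feature vectors. This gives the form \eqref{model}, with the positive invertible matrix $P=\rho H_rBH_c'/4$, and labelled nodes are pure.

With probability tending to one, each label occurs on at least a fraction $1/(4K)$ of the nodes of each side. On this event $\sigma_K(\Omega_c)\ge\sigma_K(P)\sqrt{mn}/(4K)\ge\kappa_0\rho\sqrt{mn}$. Also $\tau_r=0$, because $x_i(l_0)=1$ for all $i$. Finally,
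\[
\tau_c^2=\min_{w\in\R^K}\frac1n\sum_j\big(1-(e_{k_0}+w)'\tilde y_j\big)^2=\min_{w\in\R^K}\frac1n\sum_j\big(w'\tilde y_j+az_jb_{k_0}\big)^2 .
\]
The labelled nodes contribute at least $c|w|^2$. If $|w|$ is below a small constant times $a|b_{k_0}|$, each neutral node has summand at least $a^2b_{k_0}^2/4$. So $\tau_c\ge ca|b_{k_0}|\ge c_0a$.

For $\Omega_r$, exchange the sides and use $b'=e_{2s+1}'B^{-1}$, for which $|b_{l_0}|\ge c\gamma$.
\end{proof}

\subsection{Indistinguishability}

\begin{lem}\label{tv}
We have $\TV(Q_0,Q_c(a))\to0$ under each of these conditions:
\begin{enumerate}
\item[(i)] $\liminf\lambda>0$ and $a^4\N_2\to0$;
\item[(ii)] $\lambda\to0$, $\gamma=0$ and $a^4\N_{T+1}\to0$;
\item[(iii)] $m=n$, $d\to0$ and $a^4nd^{2T}(\gamma^2+d)^2\to0$.
\end{enumerate}
When $m=n$, we have $\TV(Q_0,Q_r(a))\to0$ under (i), and also under
\begin{enumerate}
\item[(iv)] $d\to0$ and $a^4nd^{2s+2}\to0$.
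\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a more informative experiment.} Write $\varphi_i=f_{2K}(i)$. Independently of each other and of all features and signs, draw bipartite Erd\H{o}s--R\'enyi graphs $\G$ and $\G_1$ with edge probabilities $\rho/2$ and $\rho_1=\rho/(2-\rho)\le\rho$. Given these, mark their edges independently with $\pm1$. A mark on $ij$ has mean $\omega(x_i,y_j)$ in $\G$ and mean $a\varphi_iz_j$ in $\G_1$. Set $A(i,j)=1$ if $ij$ has a positive mark in $\G$, or if it is absent from $\G$ and has a positive mark in $\G_1$. Since $(1-\rho/2)\rho_1=\rho/2$, the matrix $A$ has law $Q_c(a)$. So it suffices to compare the laws of the marked graphs at amplitudes $a$ and $0$.

Let $\D$ be the marked graph $\G$. In case (i), also include all column labels in $\D$. The law of $\D$ does not depend on $a$, and $z$ is independent of $(\D,\varphi)$. Given $\D$, the variables $\varphi_i$ split into independent groups. These are single rows in case (i), and the row sets of the components of $\G$ otherwise. Let $v$ be the sum of the squared group sizes, and put
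\[
\mu=\sum_i\E[\varphi_i\mid\D]^2,\qquad\beta=n\rho^2a^4 .
\]

Let $(\tilde\varphi,\tilde z)$ be a conditionally independent copy of $(\varphi,z)$, and let $Y=\sum_i\varphi_i\tilde\varphi_i$. Given $\D$, the chi-square divergence between the two laws of the marked graph $\G_1$ satisfies
\[
1+\chi^2=\E\Big[\prod_{i,j}(1+\rho_1a^2\varphi_i\tilde\varphi_iz_j\tilde z_j)\Bigm|\D\Big]\le\E\big[e^{\rho_1a^2Y\sum_jz_j\tilde z_j}\bigm|\D\big]\le\E\big[e^{\beta Y^2/2}\bigm|\D\big].
\]
Hoeffding's lemma, applied to the groups, gives $\E[e^{t(Y-\mu)}\mid\D]\le e^{t^2v/2}$. Integrate this over $t\sim N(0,2\beta)$, and use $Y^2/2\le\mu^2+(Y-\mu)^2$. When $2\beta v<1$, the result is
\[
1+\chi^2\le e^{\beta\mu^2}(1-2\beta v)^{-1/2}.
\]
The total variation distance is at most $\E\min(1,\sqrt{\chi^2})$. It therefore suffices to show that $\beta v\to0$ and $\beta\mu^2\to0$ in probability.

\emph{Step 2: case (i).} Here $v=m$, so $\beta v=a^4\lambda\le a^4\N_2/\min(1,\lambda)\to0$. A row isolated in $\G$ contributes zero to $\mu$. Hence $\E\mu\le m\min(1,\rho n)$, and $\beta(\E\mu)^2\le a^4\N_2\to0$.

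\emph{Step 3: information on a tree.} In the other cases $\lambda\to0$. The expected number of cycles in $\G$ is at most $\sum_{k\ge2}\lambda^k$, so the event $\mathcal F$ that $\G$ is a forest has probability tending to one. Counting paths between rows gives $\E v\le m\sum_{k\ge0}\lambda^k$, so $\beta\E v\to0$. It remains to show that $\beta(\E[\mu;\mathcal F])^2\to0$.

We claim that the likelihood of the marks on a rooted tree of height at most $t$, as a function of the root's features, depends only on features of level at most $t$. This is clear for $t=0$. For the induction step, suppose the root is a row, the other case being symmetric. Its likelihood is a product over its children of factors
\[
\E_y\big[\tfrac12(1\pm\omega(x,y))L(y)\big],
\]
where the subtree likelihood $L$ depends only on features of level at most $t-1$. By \eqref{mart}, the terms of $\omega$ whose column feature has level at least $t$ contribute zero. In each remaining term, the row feature has level at most $t$. This proves the claim. By \eqref{mart} again,
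\begin{equation}\label{hidden}
\text{a root feature whose level exceeds the height has posterior mean zero.}
\end{equation}

\emph{Step 4: case (ii).} On $\mathcal F$, by \eqref{hidden}, $\mu$ is at most the number of rows at which a $T$-edge path of $\G$ starts. For each $0\le t\le T$, such a row starts a $t$-edge path, and the expected number of these paths is at most $D_{t+1}/\rho$. Hence $\beta(\E[\mu;\mathcal F])^2\le a^4\N_{T+1}\to0$.

\emph{Step 5: case (iii).} By Cayley's formula, the component of a given row is a tree with $k$ edges with probability at most
\[
\binom{2n}{k}(k+1)^{k-1}(\rho/2)^k\le(ed)^k .
\]
The level of $f_{2K}$ is at least $T-1$, so $\E[\varphi_i\mid\D]=0$ when $k\le T-2$. When $k=T-1$, this posterior mean is one of finitely many ratios of polynomials in $\gamma$. The denominator is the probability of the marks, which is at least $4^{-k}$. The ratio vanishes at $\gamma=0$ by \eqref{hidden}, so it is $O(\gamma)$. When $k\ge T$, we bound it by one. Thus $\E[\mu;\mathcal F]\le Cnd^{T-1}(\gamma^2+d)$, and
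\[
\beta(\E[\mu;\mathcal F])^2\le Ca^4nd^{2T}(\gamma^2+d)^2\to0 .
\]

\emph{Step 6: the row perturbation.} Exchange the sides and take $\varphi=f_{2s+1}$, which has level $s$ for every $\gamma$. Steps 1--4 then apply with $s$ in place of $T$. In case (iv), $\N_{s+1}=nd^{2s+2}$ for all large $n$.
\end{proof}

\subsection{Proofs of Theorem \ref{fit}(b) and Remark \ref{regular}}
Set $\eps_0=a_0c_0\gamma_0$. Suppose two priors give probability tending to one to the respective hypotheses, and the resulting laws of $A$ have total variation distance tending to zero. Then the minimax risk tends to one. By passing to subsequences, we may assume that $\liminf\lambda>0$ or that $\lambda\to0$.

Take $s=1$, $\gamma=0$ and $a=\eps/c_0$. By Lemma \ref{inclass}, the priors behind $Q_0$ and $Q_c(a)$ concentrate on the two hypotheses of (Fit). If $\liminf\lambda>0$, Lemma \ref{tv}(i) applies, because $\N\ge\min(1,\lambda)^{2K}\N_2$. If $\lambda\to0$, Lemma \ref{tv}(ii) applies, because $T+1=2K-1$. This proves Theorem \ref{fit}(b).

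For the restriction to $\tau_r\ge1/5$, fix half of the neutral rows, and under both hypotheses delete each of their edges independently with probability $1/2$. This cannot increase total variation. It changes only $\Theta_r$ at neutral rows, so it preserves $\tau_c$ and our bound on $\sigma_K(\Omega)$. Every vector in the column space of $U$ now takes values $t$ and $t/2$, for some $t$, on two groups of at least $m/5$ rows. Hence
\[
\tau_r^2\ge\tfrac15\min_t\{(1-t)^2+(1-t/2)^2\}=\tfrac1{25}.
\]
The claims about pure nodes and entries of $\Omega$ were checked in the construction. \qed

\subsection{Proof of Theorem \ref{side}(b)}
By symmetry assume $\eps_r\le\eps_c$. We choose $s,\gamma$ and amplitudes $a_r,a_c\le a_0$ such that $c_0a_r\gamma\ge\eps_r$ and $c_0a_c\ge\eps_c$, and such that both $Q_r(a_r)$ and $Q_c(a_c)$ are within $o(1)$ of $Q_0$ in total variation. Lemma \ref{inclass} and the triangle inequality then prove the theorem. As before, there are two cases.

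If $\liminf d>0$, take $s=1$, $\gamma=\gamma_0$ and $a_r=a_c=\eps_c/(c_0\gamma_0)$. Lemma \ref{tv}(i) applies to both perturbations.

Suppose $d\to0$. Replacing $\eps_r$ by $\max(\eps_r,\eps_cd^{K-1})$ shrinks a hypothesis and at most doubles $\mathcal Q$. We may therefore write
\[
\eps_r/\eps_c=ud^k,\qquad k\in\{0,\dots,K-2\},\quad d\le u\le1 .
\]
Take
\[
s=K-1-k,\qquad\gamma=\gamma_0\sqrt u,\qquad a_c=\frac{\eps_c}{c_0},\qquad a_r=\frac{\eps_r}{c_0\gamma}.
\]
Since $u\ge\eps_r/\eps_c$, we have $a_r\le\sqrt{\eps_r\eps_c}/(c_0\gamma_0)\le a_0$. Clearly $a_c\le a_0$. Now $T=K+k$, so
\begin{align*}
a_c^4\,nd^{2T}(\gamma^2+d)^2&\le C\eps_c^4(ud^k)^2\,nd^{2K}=C\eps_r^2\eps_c^2\,nd^{2K},\\
a_r^4\,nd^{2s+2}&\le C\eps_r^4(ud^k)^{-2}\,nd^{2K}=C\eps_r^2\eps_c^2\,nd^{2K}.
\end{align*}
Both are at most $C\mathcal Q\to0$, and parts (iii) and (iv) of Lemma \ref{tv} finish the proof. \qed

\end{document}
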